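# Multilevel Peaceman–Rachford Splitting with Near-Optimal Gradient Cost for Every Smoothness Profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** Na, Ma and Kolar stated an $O(1/K)$ ergodic rate for a stochastic Peaceman–Rachford splitting method (PRSM) whose first block is a convex average of $n$ smooth, possibly nonconvex losses. Their method passes over the data in every iteration. We give a multilevel method with the same rate that uses $O(n+n^{3/4}\sqrt K)$ component gradients in total and needs no bounded domain. If the $i$th loss is $\nu_i$-smooth, accuracy $\epsilon$ costs $O(1/\epsilon)$ splitting iterations and $O(n+n^{3/4}\sqrt{M_p/\epsilon})$ gradients, where $M_p$ is the power mean of the $\nu_i$ of any fixed order $p>2/5$. The earlier bounds known to us, even without constraints, involve means of order at least one. No order below $2/5$ is possible. For every list $\nu_1,\dots,\nu_n$, the error reached in a given number of passes is within a factor $n^{o(1)}$ of the best that any randomized algorithm can guarantee.

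## 1 Introduction

This paper concerns the two-block convex program

$$\min_{x_1\in\mathcal X_1,\ x_2\in\mathcal X_2}\ \theta_1(x_1)+\theta_2(x_2)\quad\text{s.t.}\quad Ax_1+Bx_2=b,\qquad \theta_1=\frac1n\sum_{i=1}^n\theta_{1,i}.\tag{1}$$

The sets $\mathcal X_1,\mathcal X_2$ and the functions $\theta_1,\theta_2$ are convex, and $\nabla\theta_{1,i}$ is $\nu_i$-Lipschitz. As in Na, Ma and Kolar [1], the individual losses need not be convex. The model covers regularized risk minimization as well as the subproblems of shift-and-invert PCA [10].

For batch splitting methods, the rate $O(1/K)$ after $K$ iterations is well established. It holds for strictly contractive PRSM [2], for the version with two relaxation factors and proximal terms [3], and for the averages of unrelaxed PRSM [4]. Deterministic first-order methods that access the constraint through matrix–vector products cannot improve this order [5].

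Variance reduction carries the rate over to stochastic ADMM [6], and momentum gives accelerated [7] and non-ergodic [8] variants. For PRSM, [1] proposed the method SS-PRSM and stated an $O(1/K)$ rate on a bounded domain, in terms of $\max_i\nu_i$. Bai, Han, Sun and Zhang [9] proved this rate for a larger set of relaxation factors. The results in [6–9] are stated for convex losses.

More is known about gradient cost when there is no coupling constraint. Write $M_p=(\frac1n\sum_i\nu_i^p)^{1/p}$. With nonconvex losses, Katyusha X [10] needs $O(n+n^{3/4}\sqrt{M_2/\epsilon})$ gradients, which is optimal if only mean-square smoothness is known [11]. This is the closest result to ours. With convex losses, $n^{3/4}$ improves to $n^{1/2}$ [14], and the mean improves to $M_{1/2}$ up to logarithms [13]. The method of [13] dualizes each loss separately, which requires its convexity.

We improve the main theorem of [1], and the dependence on the $\nu_i$ in [10], with a method called Multilevel PRSM (ML-PRSM). The contributions are as follows.

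- The rate $O(1/K)$ holds for every $K$, on unbounded domains, at a total cost of $O(n+n^{3/4}\sqrt K)$ gradients. The analysis in [1] requires $\Omega(nK+K^3)$.
- The constant $\max_i\nu_i$ is replaced by $M_p$ for any fixed $p>2/5$, with no logarithmic loss. The gain over [10] can be polynomial in $n$.
- The number of splitting iterations needed is, up to a factor of two, the one guaranteed for batch PRSM with exact subproblems.
- A supporting lower bound shows that $2/5$ is the exact threshold, and that the method is optimal up to a factor $2^{O(\sqrt{\log n})}$ for every list of constants.

Section 2 recalls the underlying iteration and Section 3 defines ML-PRSM. Section 4 states the results, Section 5 gives examples, and Section 6 lists what remains open. All proofs are in the supplementary material.

**Notations.**

- $\|x\|_S^2=x^TSx$, $u=(x_1,x_2)$ and $\theta(u)=\theta_1(x_1)+\theta_2(x_2)$.
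- $r^k=Ax_1^k+Bx_2^k-b$ and $\bar u_K=(\bar x_{1K},\bar x_{2K})=\frac1K\sum_{k=1}^K(x_1^k,x_2^k)$. The length of an interval $I$ is $|I|$.
- The losses are ordered so that $\nu_1\ge\dots\ge\nu_n\ge0$, with $\nu_1>0$. For $q\ge0$ put
$$\nu_{\langle q\rangle}=\max_i\,(i/n)^q\nu_i .$$
Then $\nu_{\langle0\rangle}=\max_i\nu_i$. Also $\nu_{\langle1/p\rangle}\le M_p$, because $i\nu_i^p\le nM_p^p$.

## 2 Background

Fix $\beta>0$, matrices $S,T\succeq0$ and relaxation factors $\alpha,\gamma$. Let

$$\psi_k(x)=-\langle\lambda^k,Ax\rangle+\tfrac\beta2\|Ax+Bx_2^k-b\|^2+\tfrac12\|x-x_1^k\|_S^2 .$$

Algorithm 1 is the batch scheme of [3]. We start it with a half step, which makes the constant in the rate deterministic.

> **Algorithm 1: PRSM with proximal terms**
>
> Choose $x_1^0\in\mathcal X_1$, $x_2^{-1}$ and $\lambda^{-1/2}$. Obtain $x_2^0,\lambda^0$ from lines 3–4 with $k=-1$. For $k=0,1,\dots$:
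>
> 1. $x_1^{k+1}\in\arg\min_{x\in\mathcal X_1}\theta_1(x)+\psi_k(x)$;
> 2. $\lambda^{k+1/2}=\lambda^k-\alpha\beta(Ax_1^{k+1}+Bx_2^k-b)$;
> 3. $x_2^{k+1}\in\arg\min_{x\in\mathcal X_2}\theta_2(x)-\langle\lambda^{k+1/2},Bx\rangle+\frac\beta2\|Ax_1^{k+1}+Bx-b\|^2+\frac12\|x-x_2^k\|_T^2$;
> 4. $\lambda^{k+1}=\lambda^{k+1/2}-\gamma\beta r^{k+1}$.

SS-PRSM replaces line 1 by one full gradient and $m_k$ steps of SVRG [15] with step size $\eta_k$. Up to constants, the inner error in [1] is bounded by $\frac1K\sum_{k\le K}\big(\eta_k+1/(\eta_km_k)\big)$. The parameters printed there have $\eta_km_k\asymp k^{-2}$, for which this bound does not tend to zero. It is $O(1/K)$ if both series converge, but then Hölder's inequality

$$K^3\le\sum_{k\le K}\eta_k\cdot\sum_{k\le K}\frac1{\eta_km_k}\cdot\sum_{k\le K}m_k$$

forces $\Omega(K^3)$ inner steps, in addition to the $K$ full gradients. We use no result of [1].

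Importance sampling alone cannot give our dependence on the $\nu_i$. With one snapshot and sampling probabilities $p_i$, the SVRG variance constant is $\sum_i\nu_i^2/(n^2p_i)$, whose minimum is $M_1^2$. To get below $M_1$, we refresh the snapshots of the few stiff losses much more often than the others.

## 3 Multilevel PRSM

The method has two parameters, $q\in[0,5/2)$ and $\mu>0$. Let $R$ be the smallest even integer with $R\ge16$ and $R^{5/2-q}\ge32$. It depends only on $q$. Define $J$ by $R^{J-1}\le n<R^J$, and set

$$h=\frac{\mu\sqrt n}{40R^q\nu_{\langle q\rangle}},\qquad \mu_j=2^{-j}\mu\ \ (1\le j\le J),\qquad\mu_{J+1}=\mu .$$

The groups $\mathcal G_j=\{i:\ nR^{-j}<i\le nR^{1-j}\}$, $1\le j\le J$, partition the losses.

**Blocks.** Iteration $k$ occupies the time interval $[k,k+1)$. Independently of the iterations, we divide time into nested blocks.

- The only block of level 0 is $[0,\infty)$. Its children are $[h(m-1)^2,hm^2)$ for $m\ge1$.
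- A block $I=[a,a+|I|)$ of level $j\in\{1,\dots,J\}$ has the children $\big[a+4|I|(m-1)^2/R^2,\ a+4|I|m^2/R^2\big)$ for $1\le m\le R/2$.

Blocks of level $J+1$ are called leaves. We write $I_m$ for the $m$th child of $I$, $I^j(t)$ for the level-$j$ block containing $t$, and $E(t)=I^{J+1}(t)$. At every level, $I_m$ makes up the fraction $\pi_m=(2m-1)/m^2$ of $I_1\cup\dots\cup I_m$.

**Centers and snapshots.** The method builds a piecewise constant path $z(t)\in\mathcal X_1$. For a block $I$ of level at least 1, the center $c_I$ is the mean of $z$ over the preceding block of the same level. The first block of each level has $c_I=x_1^0$.

Each block also carries an affine map $\Phi_I:\mathcal X_1\to\mathcal X_1$. It is the identity at level 0, and

$$\Phi_{I_m}(x)=\Phi_I\big((1-\pi_m)\hat z_{m-1}+\pi_mx\big),\tag{2}$$

where $\hat z_{m-1}$ is the mean of $z$ over $I_1\cup\dots\cup I_{m-1}$. Since $\pi_1=1$, no $\hat z_0$ is needed. The linear part of $\Phi_I$ is a scalar $s_I\in(0,1]$, and $s_{I_m}=\pi_ms_I$. The snapshot of $I$ is $y_I=\Phi_I(c_I)$. All these objects are known when $I$ begins.

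> **Algorithm 2: ML-PRSM (replaces line 1 of Algorithm 1)**
>
> Cut $[k,k+1)$ into cells at the endpoints of the leaves. Process the cells from left to right. Let $I^1\supset\dots\supset I^{J+1}=E$ be the blocks containing the current cell.
>
> 1. For each $I^j$ that begins with this cell, form $c_{I^j}$, $\Phi_{I^j}$ and $y_{I^j}$. If $j\le J$, also compute $\sum_{i\in\mathcal G_j}\nabla\theta_{1,i}(y_{I^j})$.
> 2. If $E$ begins with this cell, draw independent $\xi_i\in\{0,1\}$ with mean $|E|/|I^j|$ for $i\in\mathcal G_j$, and set
> $$g_E=\frac1n\sum_{j=1}^J\sum_{i\in\mathcal G_j}\Big[\nabla\theta_{1,i}(y_{I^j})+\xi_i\frac{|I^j|}{|E|}\big(\nabla\theta_{1,i}(y_E)-\nabla\theta_{1,i}(y_{I^j})\big)\Big].$$
> 3. On this cell, set
> $$z(t)=\arg\min_{x\in\mathcal X_1}\ \langle g_E,x\rangle+\psi_k(x)+\sum_{j=1}^{J+1}\frac{\mu_j}{2|I^j|}\|x-c_{I^j}\|^2 .$$
>
> After the last cell, return $x_1^{k+1}=\int_k^{k+1}z(t)\,dt$.

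A leaf may span many iterations, which then share one gradient estimate. An iteration may also contain many leaves. The method stores $O(J)$ vectors. Line 3 minimizes a quadratic and does not access the losses. If $S+\beta A^TA$ is a multiple of the identity, line 3 is a projection onto $\mathcal X_1$, and each iteration needs $O(1)$ products with $A$ and $A^T$.

Several ingredients are borrowed. The estimator is a groupwise form of SVRG [15]. Applying momentum once per snapshot follows [10], and a proximal pull toward the previous epoch appears in [18]. The maps (2) come from gradient sliding [16] in the recursive form of Kovalev and Borodich [17], who treat a bounded number of convex or monotone terms.

Here only the whole sum is convex, so all groups must be estimated at the common point $y_E$. The main new step is to control the distances from $y_E$ to the snapshots of all levels at once (Lemma 4.3).

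## 4 Convergence Analysis

For a feasible point $u$ of (1) and $\rho\ge0$, we use the criterion

$$\mathrm{Err}_K=\theta(\bar u_K)-\theta(u)+\rho\|A\bar x_{1K}+B\bar x_{2K}-b\| .$$

This is the second criterion in [1]. The first one there equals $\theta(\bar u_K)-\theta(u)-\langle\lambda,A\bar x_{1K}+B\bar x_{2K}-b\rangle$, so it is at most $\mathrm{Err}_K$ with $\rho=\|\lambda\|$. We assume the following.

**A1** The sets $\mathcal X_1,\mathcal X_2$ and the functions $\theta_1,\theta_2$ are convex, $\mathcal X_1$ is closed, and line 3 of Algorithm 1 has a solution, selected by a fixed rule.

**A2** Each $\nabla\theta_{1,i}$ is $\nu_i$-Lipschitz on $\mathcal X_1$.

**A3** $-1<\alpha\le1$, $\ \alpha+\gamma>0$, and $(1-\gamma)^2\le(1+\alpha)(2-\alpha-\gamma)$.

Condition A3 is the region of [9]. It contains the range of [1] and the unrelaxed choice $\alpha=\gamma=1$.

Fix $K\ge1$ and a feasible $u=(x_1,x_2)$, and let $D=\|x_1^0-x_1\|$. From now on we consider only blocks for which $I'=I\cap[0,K)$ is nonempty. Define

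$$V_I=\frac1{|I|}\int_{I'}\|z(t)-c_I\|^2dt,\qquad U_j=\sum_{I\text{ of level }j}V_I,\qquad U=\sum_{j=1}^{J+1}2^{-j}U_j,$$

and let $\delta_E=g_E-\nabla\theta_1(y_E)$. The first lemma reduces the error in $\theta_1$ to a linear expression.

**Lemma 4.1.** On every sample path,
$$K\big(\theta_1(\bar x_{1K})-\theta_1(x_1)\big)\le\int_0^K\langle\nabla\theta_1(y_{E(t)}),z(t)-x_1\rangle\,dt+\frac{\mu}{40}U_{J+1}.$$

The second shows that the proximal terms yield a negative multiple of the movement at every level. Put $\Psi=\sum_{k=0}^{K-1}\langle\nabla\psi_k(x_1^{k+1}),x_1^{k+1}-x_1\rangle$.

**Lemma 4.2.** On every sample path,
$$\int_0^K\langle g_{E(t)},z(t)-x_1\rangle\,dt+\Psi\le\mu D^2-\frac\mu2U-\frac{3\mu}8U_{J+1}.$$

The third bounds the total variance by the same movement.

**Lemma 4.3.** Each $\delta_E$ has mean zero given the draws made before $E$, and
$$\mathbb E\int_0^K|E(t)|\,\|\delta_{E(t)}\|^2dt\le\frac{\mu^2}2\,\mathbb EU .$$

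To state the theorem, define for a multiplier $\lambda$

$$\begin{aligned}H_k={}&\frac{\|\lambda^k-\lambda-\alpha\beta B(x_2^k-x_2)\|^2}{(\alpha+\gamma)\beta}+(1-\alpha)\beta\|B(x_2^k-x_2)\|^2+\|x_1^k-x_1\|_S^2+\|x_2^k-x_2\|_T^2\\&+(2-\alpha-\gamma)\beta\|r^k\|^2+\frac{1-\alpha}{1+\alpha}\|x_2^k-x_2^{k-1}\|_T^2 .\end{aligned}$$

All its terms are nonnegative under A3. Let $C_\rho=\frac12\max_{\|\lambda\|\le\rho}H_0$. Given $u$ and $\rho$, this number does not depend on the losses.

**Theorem 4.4.** Assume A1–A3, and run ML-PRSM with any $q\in[0,5/2)$ and $\mu>0$. For every $K\ge1$, every feasible $u$ and every $\rho\ge0$,

$$\mathbb E\,\mathrm{Err}_K\le\frac{C_\rho+\mu D^2}{K}.$$

Let $N=\lceil\sqrt{K/h}\,\rceil$. The first $K$ iterations contain at most $K+RnN/2$ cells, and their expected number of component gradients is at most

$$6nN\le6n+38\,n^{3/4}\sqrt{R^q\nu_{\langle q\rangle}K/\mu}.$$

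If $u$ is optimal with multiplier $\lambda^*$, the choice $\rho=\|\lambda^*\|+1$ shows that the expected infeasibility and the expected absolute objective error are both $O(1/K)$.

The proof adds the three lemmas, so that the variance cancels against the movement. Lines 2–4 of Algorithm 1 enter only through the following inequality. It is due in substance to [3, 9], and we reprove it in the form we need.

**Argument.** Under A1 and A3, for any sequence $x_1^k\in\mathcal X_1$ and any $\lambda$,
$$\sum_{k=0}^{K-1}\big[\theta_2(x_2^{k+1})-\theta_2(x_2)-\langle\lambda,r^{k+1}\rangle\big]\le\Psi+\tfrac12H_0 .$$

By choosing $\mu$, one can set the number of iterations and the number of passes independently.

**Corollary 4.5.** For any integers $K,N\ge1$, ML-PRSM with $\mu=40R^q\nu_{\langle q\rangle}K/(\sqrt nN^2)$ uses at most $6nN$ component gradients in expectation, and

$$\mathbb E\,\mathrm{Err}_K\le\frac{C_\rho}K+\frac{40R^q\,\nu_{\langle q\rangle}D^2}{\sqrt n\,N^2}.\tag{3}$$

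In particular:

(a) For each $p>2/5$, accuracy $\epsilon$ is reached with $\max\{1,\lceil2C_\rho/\epsilon\rceil\}$ iterations and $O\big(n+n^{3/4}D\sqrt{M_p/\epsilon}\big)$ expected gradients. The implied constant depends only on $p$.

(b) For $n\ge2$ and $q=5/2-(\log_2n)^{-1/2}$, the last term of (3) is at most $2^{O(\sqrt{\log n})}\,\nu_{\langle5/2\rangle}D^2/(\sqrt nN^2)$.

It remains to show that the last term of (3) cannot be much smaller. The lower bound in [11] constrains only the mean-square smoothness. The individually smooth constructions in [12] concern nonconvex and Polyak–Łojasiewicz objectives. We therefore give a direct proof for our class.

**Proposition 4.6.** Fix $\nu_1,\dots,\nu_n$, $D>0$ and an integer $N\ge1$, and let $d$ be sufficiently large. Call an instance admissible if:

- $\mathcal X_1=\mathcal X_2=\mathbb R^d$, $\theta_2=0$, and the constraint is $x_1=x_2$;
- the losses are quadratic and satisfy A2;
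- $\theta_1$ is convex and has a minimizer of norm at most $D$.

Suppose a randomized algorithm accesses the losses through queries $(i,x)\mapsto(\theta_{1,i}(x),\nabla\theta_{1,i}(x))$, and makes at most $nN$ queries in expectation on each admissible instance. Then, on some admissible instance, its output $\hat x$ satisfies

$$\mathbb E\,\theta_1(\hat x)-\min\theta_1\ge10^{-6}\,\frac{\nu_{\langle5/2\rangle}D^2}{\sqrt n\,N^2}.$$

Thus Corollary 4.5(b) is optimal up to $2^{O(\sqrt{\log n})}$ for every list of constants. The last term of (3) is optimal up to a constant whenever $\nu_{\langle q\rangle}=O(\nu_{\langle5/2\rangle})$ for a fixed $q<5/2$.

For the list $(1,0,\dots,0)$ we have $\nu_{\langle5/2\rangle}/M_p=n^{1/p-5/2}$, which is unbounded when $p<2/5$. Hence no algorithm achieves the gradient bound of Corollary 4.5(a) for any $p<2/5$.

## 5 Examples

The comparisons here are between proved bounds. We report no numerical experiments.

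### 5.1 Power-law smoothness

Let $\nu_i=(n/i)^q$ with $0\le q<5/2$. Then $\nu_{\langle q\rangle}=\nu_{\langle5/2\rangle}=1$. The problem therefore has the same order of gradient complexity as when every constant equals the smallest one, $\nu_n=1$. For $q=2$, the coefficient of $D/\sqrt\epsilon$ in the gradient count has the following orders.

| Bound | Smoothness parameter | Coefficient |
|---|---|---|
| Katyusha X, uniform sampling [10] | $\max_i\nu_i=n^2$ | $n^{7/4}$ |
| Katyusha X, non-uniform sampling [10] | $M_2\asymp n^{3/2}$ | $n^{3/2}$ |
| The same formula with the best single-snapshot variance | $M_1\asymp n$ | $n^{5/4}$ |
| ML-PRSM | $\nu_{\langle2\rangle}=1$ | $n^{3/4}$ |
| Lower bound | $\nu_{\langle5/2\rangle}=1$ | $n^{3/4}$ |

### 5.2 Sparse regression

The Lasso, group Lasso and sparse logistic models in [1] have the constraint $x_1=x_2$, no restriction on $x_1$, and scalar matrices $S$ and $T$. If $S$ is $\sigma$ times the identity, line 3 of Algorithm 2 becomes

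$$z(t)=\frac{\lambda^k+\beta x_2^k+\sigma x_1^k-g_E+\sum_j\mu_jc_{I^j}/|I^j|}{\beta+\sigma+\sum_j\mu_j/|I^j|}.$$

The update of $x_2$ remains a soft-thresholding step.

## 6 Conclusion

Stochastic PRSM can keep the batch rate $O(1/K)$ with only $O(\sqrt K)$ passes over the data. When the losses may be nonconvex, the gradient cost is controlled by every power mean of the smoothness constants of order above $2/5$, and by none of order below $2/5$.

At the endpoint, a factor $2^{O(\sqrt{\log n})}$ separates our two bounds. It arises because each level of nesting loses a constant, and we do not know whether this is necessary. The constant $R^q$ is not optimized and grows quickly as $q\to5/2$. The method needs upper bounds on the $\nu_i$, and its guarantee is ergodic. It also does not exploit convexity of the individual losses, under which a better dependence on $n$ is known [13, 14].

## Supplementary Materials

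### • Preliminary estimates

Put $\kappa_j=4h(16/R^2)^{j-1}$ and $\sigma_j=\frac1n\big(\sum_{i\in\mathcal G_j}\nu_i^2\big)^{1/2}$. We claim that

$$|I|s_I\le\kappa_j\ \text{ for $I$ of level }j\ge1,\qquad\sigma_j\kappa_j\le\frac\mu{10}2^{1-j},\qquad M_1\kappa_{J+1}\le\frac\mu{20}.\tag{4}$$

The $m$th block of level 1 has $|I|s_I=h(2m-1)^2/m^2\le4h$. At deeper levels,
$$|I_m|s_{I_m}=\frac{4(2m-1)^2}{R^2m^2}|I|s_I\le\frac{16}{R^2}|I|s_I .$$
This proves the first claim.

The group $\mathcal G_j$ has at most $nR^{1-j}$ members, each with $\nu_i\le\nu_{\langle q\rangle}R^{qj}$. Hence
$$\sigma_j\kappa_j\le\frac{4hR^q\nu_{\langle q\rangle}}{\sqrt n}\big(16R^{q-5/2}\big)^{j-1}\le\frac\mu{10}2^{1-j}.$$

Finally, $\mathcal G_j$ has at most $R^{J+1-j}$ members, and $16R^{-3/2}\le1/4$. By Cauchy–Schwarz within each group,
$$M_1\kappa_{J+1}\le\sum_{j=1}^J\sigma_j\kappa_j\big(16R^{-3/2}\big)^{J+1-j}\le\frac14\cdot\frac\mu5 .$$

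We use the following notation below. Let $\bar z_I$ be the mean of $z$ over $I'$. By Jensen's inequality,

$$|I'|\,\|\bar z_I-c_I\|^2\le|I|V_I .\tag{5}$$

For a non-leaf block $I$, let $I_1,\dots,I_L$ be its children that meet $[0,K)$. Only the last can be incomplete, say $|I_L'|=\tau|I_L|$ with $0<\tau\le1$. For $m\le L$ put

$$\Lambda_m=\sum_{l\le m}|I_l|,\qquad\hat z_m=\frac1{\Lambda_m}\sum_{l\le m}|I_l|\bar z_{I_l},$$

with $\Lambda_0=0$. For $m<L$ this agrees with the definition in (2). Since $\pi_m=|I_m|/\Lambda_m$,

$$\Phi_{I_m}(\bar z_{I_m})=\Phi_I(\hat z_m)\qquad(m\le L).\tag{6}$$

Only finitely many binary draws occur before time $K$, so all expectations in the upper bound are finite.

### • Proof of Lemma 4.1

Let $F_I(x)=[\theta_1(\Phi_I(x))-\theta_1(\Phi_I(x_1))]/s_I$. This function is convex on $\mathcal X_1$ and vanishes at $x_1$. By (2), (6) and convexity,

$$|I_m|F_{I_m}(\bar z_{I_m})=\Lambda_m\big[F_I(\hat z_m)-F_I((1-\pi_m)\hat z_{m-1}+\pi_mx_1)\big]\ge\Lambda_mF_I(\hat z_m)-\Lambda_{m-1}F_I(\hat z_{m-1}).$$

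Sum over $m\le L$ with weights $1,\dots,1,\tau$. This gives

$$\sum_m|I_m'|F_{I_m}(\bar z_{I_m})\ge\tau\Lambda_LF_I(\hat z_L)+(1-\tau)\Lambda_{L-1}F_I(\hat z_{L-1})\ge|I'|F_I(\bar z_I).$$

The last step is convexity again: the two coefficients sum to $|I'|$, and the corresponding weighted mean of $\hat z_L$ and $\hat z_{L-1}$ is $\bar z_I$.

At level 0 we have $|I'|=K$ and $\bar z_I=\bar x_{1K}$. Descending through the levels, we obtain

$$K\big(\theta_1(\bar x_{1K})-\theta_1(x_1)\big)\le\sum_{\text{leaves }E}|E'|F_E(\bar z_E).$$

The gradient of $F_E$ is $M_1s_E$-Lipschitz and equals $\nabla\theta_1(y_E)$ at $c_E$. Smoothness between $c_E$ and $\bar z_E$, together with convexity between $c_E$ and $x_1$, gives

$$F_E(\bar z_E)\le\langle\nabla\theta_1(y_E),\bar z_E-x_1\rangle+\tfrac12M_1s_E\|\bar z_E-c_E\|^2 .$$

Multiply by $|E'|$ and sum. By (4) and (5), the quadratic terms contribute at most $\frac12M_1\kappa_{J+1}U_{J+1}\le\frac\mu{40}U_{J+1}$. ∎

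### • Proof of Lemma 4.2

Let $t\in[k,k+1)$, $z=z(t)$ and $I^j=I^j(t)$. The optimality condition for line 3 of Algorithm 2 gives

$$\langle g_{E(t)}+\nabla\psi_k(z),z-x_1\rangle\le\sum_{j=1}^{J+1}\frac{\mu_j}{2|I^j|}\Big(\|c_{I^j}-x_1\|^2-\|z-x_1\|^2-\|z-c_{I^j}\|^2\Big).$$

Integrate over $[0,K)$. The map $z\mapsto\langle\nabla\psi_k(z),z-x_1\rangle$ is a convex quadratic. By Jensen's inequality on each $[k,k+1)$, these terms contribute at least $\Psi$ to the left side.

On the right side, level $j$ contributes at most

$$\frac{\mu_j}2\Big[\sum_{I\text{ of level }j}\frac{|I'|}{|I|}\big(\|c_I-x_1\|^2-\|\bar z_I-x_1\|^2\big)-U_j\Big]\le\frac{\mu_j}2(D^2-U_j).$$

Indeed, every block except the last is complete, and its mean is the next center. The term of the last block is at most $\|c_I-x_1\|^2$, so the sum telescopes.

To finish, note that $\sum_j\mu_j\le2\mu$. Also $\sum_j\mu_jU_j\ge\mu U+\frac34\mu U_{J+1}$, because $J\ge1$. ∎

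### • Proof of Lemma 4.3

The snapshots used in $g_E$ are determined before its draws, so $\delta_E$ has conditional mean zero. By independence and A2, its conditional second moment is at most

$$\sum_{j=1}^J\sigma_j^2\frac{|I^j|}{|E|}\|y_E-y_{I^j}\|^2 .$$

Write $Y_l(t)=y_{I^l(t)}$ and $\|f\|_{(j)}^2=\int_0^K|I^j(t)|\,\|f(t)\|^2dt$. Then

$$\mathbb E\int_0^K|E(t)|\,\|\delta_{E(t)}\|^2dt\le\sum_{j=1}^J\sigma_j^2\,\mathbb E\|Y_{J+1}-Y_j\|_{(j)}^2 .\tag{7}$$

We bound the right side on each sample path.

*Step 1: a Hardy inequality.* Let $I$ have level $l\in\{1,\dots,J\}$. Put $e_m=\bar z_{I_m}-c_I$ and $\hat e_m=\hat z_m-c_I$, so that $|I_m|e_m=\Lambda_m\hat e_m-\Lambda_{m-1}\hat e_{m-1}$. Using $2\langle\hat e_{m-1},\hat e_m\rangle\le\|\hat e_{m-1}\|^2+\|\hat e_m\|^2$, we get

$$|I_m|\big(2\langle e_m,\hat e_m\rangle-\|\hat e_m\|^2\big)\ge\Lambda_m\|\hat e_m\|^2-\Lambda_{m-1}\|\hat e_{m-1}\|^2 .$$

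With weights $1,\dots,1,\tau$, the right sides have a nonnegative sum. Cauchy–Schwarz and then Jensen's inequality give

$$\sum_m|I_m'|\,\|\hat e_m\|^2\le4\sum_m|I_m'|\,\|e_m\|^2\le4|I|V_I .\tag{8}$$

*Step 2: consecutive levels.* By (6),

$$y_{I_m}-y_I=s_I\hat e_m+s_{I_m}(c_{I_m}-\bar z_{I_m}).\tag{9}$$

Let $j\le l$, and let $I^*$ be the level-$j$ block containing $I$. Since $s_{I_m}\le s_I\le s_{I^*}$, (4) gives

$$|I^*|s_I^2|I|\le\kappa_j\kappa_l,\qquad|I^*|s_{I_m}^2|I_m|\le\kappa_j\kappa_{l+1}.$$

Apply (8) to the first term of (9) and (5) to the second, and sum over the blocks of level $l$. The triangle inequality yields

$$\|Y_{l+1}-Y_l\|_{(j)}\le2\sqrt{\kappa_j\kappa_lU_l}+\sqrt{\kappa_j\kappa_{l+1}U_{l+1}} .$$

*Step 3: all levels.* Sum over $l=j,\dots,J$ and use $\kappa_l\le16^{j-l}\kappa_j$. By Cauchy–Schwarz,

$$\|Y_{J+1}-Y_j\|_{(j)}^2\le9\kappa_j^2\Big(\sum_{l=j}^{J+1}4^{j-l}\sqrt{U_l}\Big)^2\le9\kappa_j^2\,U\sum_{l\ge j}16^{j-l}2^l=\frac{72}7\,2^j\kappa_j^2U .$$

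By (4), $\sum_j2^j\sigma_j^2\kappa_j^2\le4\mu^2/100$. So the right side of (7) is at most $\frac{288}{700}\mu^2\,\mathbb EU\le\frac12\mu^2\,\mathbb EU$. ∎

### • Proof of Theorem 4.4

For $t\in E$, Young's inequality gives

$$\langle\delta_E,x_1-z(t)\rangle\le\langle\delta_E,x_1-c_E\rangle+\frac{|E|}\mu\|\delta_E\|^2+\frac\mu{4|E|}\|z(t)-c_E\|^2 .$$

The first term has mean zero, because $c_E$ is determined before $E$. Integrating and using Lemma 4.3,

$$\mathbb E\int_0^K\langle\delta_{E(t)},x_1-z(t)\rangle\,dt\le\frac\mu2\mathbb EU+\frac\mu4\mathbb EU_{J+1}.$$

Add the expectations of Lemmas 4.1 and 4.2. Since $\frac1{40}+\frac14<\frac38$,

$$\mathbb E\big[K(\theta_1(\bar x_{1K})-\theta_1(x_1))+\Psi\big]\le\mu D^2 .\tag{10}$$

The Argument holds on each sample path for all $\lambda$. Use convexity of $\theta_2$ and maximize over $\|\lambda\|\le\rho$ to get

$$K\big(\theta_2(\bar x_{2K})-\theta_2(x_2)+\rho\|A\bar x_{1K}+B\bar x_{2K}-b\|\big)\le\Psi+C_\rho .$$

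Taking expectations and adding (10) proves the rate.

For the cost, note that $[0,K)$ lies within the first $N$ blocks of level 1. These contain $N(R/2)^{j-1}$ blocks of level $j$. In each such block, a loss in $\mathcal G_j$ is evaluated once for the snapshot. Its sampling probabilities over the leaves of the block sum to one, and each sample costs two gradients. The expected total is therefore at most

$$\sum_{j=1}^J3nR^{1-j}\cdot N(R/2)^{j-1}\le6nN .$$

The second form of the bound follows from $N\le1+\sqrt{K/h}$ and $6\sqrt{40}<38$. There are at most $N(R/2)^J\le RnN/2$ leaves, which gives the bound on the number of cells. ∎

### • Proof of Corollary 4.5

The stated $\mu$ gives $h=K/N^2$, so (3) and the gradient count follow from Theorem 4.4.

For (a), take $q=1/p$ and use $\nu_{\langle q\rangle}\le M_p$. Let $N$ be the least positive integer with $N^2\ge80R^qM_pD^2/(\sqrt n\,\epsilon)$. Then both terms of (3) are at most $\epsilon/2$.

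For (b), put $\eta=(\log_2n)^{-1/2}\le1$. Then $R\le2\cdot32^{1/\eta}$ and $\nu_{\langle q\rangle}\le n^\eta\nu_{\langle5/2\rangle}=2^{1/\eta}\nu_{\langle5/2\rangle}$. Hence $R^q\nu_{\langle q\rangle}\le6\cdot2^{13.5/\eta}\nu_{\langle5/2\rangle}$. ∎

### • Proof of Proposition 4.6

We use Gaussian matrices and condition on adaptive queries, as Simchowitz [19] does for a single quadratic. The operators $C_i$ below are finite versions of the creation operators in Voiculescu's model of independent Gaussian matrices [20].

A GOE matrix is a symmetric $d\times d$ matrix whose entries on and above the diagonal are independent centered Gaussians, with variance $2/d$ on the diagonal and $1/d$ off it. Its law is orthogonally invariant. Its norm tends to 2 in probability as $d\to\infty$ [21, Theorem 2.1.22].

*Step 1: the instance.* Choose $m$ with $\nu_{\langle5/2\rangle}=(m/n)^{5/2}\nu_m$. Put

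$$t=2nN,\qquad\ell=\lceil8t/m\rceil,\qquad\varrho=2^{-1/\ell},\qquad a=\varrho+\varrho^{-1},\qquad c=\frac{D\sqrt{1-\varrho^2}}{2\varrho}.$$

Then $16\le\ell\le17nN/m$ and $0.48/\ell^2\le a-2\le1/2$. Fix an integer $L\ge\ell$ with $\varrho^L\le(a-2)/400$.

Let $W_1,\dots,W_m$ be independent GOE matrices. Then $W=m^{-1/2}\sum_iW_i$ is also GOE. Fix a unit vector $\phi_0$, and let

$$\theta_{1,i}(x)=\frac{\nu_m}6\Big[\frac{a\|x\|^2}{2\sqrt m}-\frac12x^TW_ix-\frac c{\sqrt m}\langle\phi_0,x\rangle\Big]\quad(i\le m),\qquad\theta_{1,i}=0\quad(i>m).$$

Thus

$$\theta_1(x)=\frac{\nu_m\sqrt m}{6n}\Big[\frac12x^T(a-W)x-c\langle\phi_0,x\rangle\Big].$$

With probability tending to one, $\|W_i\|\le3$ for all $i$ and the smallest eigenvalue of $a-W$ is at least $(a-2)/2$. Then A2 holds, and $\theta_1$ is convex with minimizer $x^*=c(a-W)^{-1}\phi_0$.

Until Step 6, consider a deterministic algorithm with at most $t$ queries. The symbol $o(1)$ denotes a quantity whose norm tends to zero in probability as $d\to\infty$, uniformly over such algorithms.

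*Step 2: orthogonalizing the queries.* The answer to a query $(i,x)$ with $i\le m$ is determined by $W_ix$. Let $\mathcal Q_i$ be the span of the earlier queries to $W_i$. Queries with $i>m$ or $x\in\mathcal Q_i$ give no information, and we discard them.

Maintain a subspace $\mathcal V$, initially spanned by $\phi_0$. At the $s$th remaining query, with index $i=i_s$, do the following.

1. Let $v_s$ be the normalized component of $x$ orthogonal to $\mathcal Q_i$. Adjoin $v_s$ to $\mathcal V$.
2. Let $\zeta_s$ be the component of $W_iv_s$ orthogonal to $\mathcal Q_i$.
3. Let $\omega_s$ be the normalized component of $\zeta_s$ orthogonal to $\mathcal V$. Adjoin $\omega_s$ to $\mathcal V$ and $v_s$ to $\mathcal Q_i$.

When the algorithm stops, after $t_0\le t$ such steps, adjoin its output $\hat x$ to $\mathcal V$. For the analysis we then make extra queries. For $k=0,\dots,L$ in turn, query every $W_i$ at $\phi_k$ and set

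$$\phi_{k+1}=m^{-1/2}\sum_s\langle v_s,\phi_k\rangle\,\omega_s .$$

All later $v_s$ are orthogonal to $\phi_k$, so this sum may be taken over all steps. The number of steps and the dimension of $\mathcal V$ are bounded independently of $d$.

Given the past answers, the compressions of the $W_i$ to the spaces $\mathcal Q_i^\perp$ are independent and distributed as compressions of GOE matrices. This follows by induction. In an orthonormal basis of $\mathcal Q_i^\perp$ that starts with $v_s$, the new answer reveals only the first row and column of the compression, and these are independent of the other entries.

Consequently $\zeta_s$ is conditionally centered Gaussian with covariance $(P_{\mathcal Q_i^\perp}+v_sv_s^T)/d$, where $P$ denotes orthogonal projection. Its component in $\mathcal V$ has mean square at most $(1+\dim\mathcal V)/d$. The squared norm of its other component has the law $\chi^2_{d-\dim\mathcal V}/d$. Hence $\omega_s$ is almost surely well defined, and $\zeta_s=\omega_s+o(1)$.

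By construction, the $\omega_s$ are orthonormal and orthogonal to $\phi_0$. Moreover,

$$\omega_{s'}\perp v_s\ \text{ for }s'\ge s,\qquad\omega_{s'}\perp\hat x\ \text{ for }s'>t_0 .\tag{11}$$

*Step 3: the vectors $\phi_k$ form a chain.* Let $C_i=\sum_{s:\,i_s=i}\omega_sv_s^T$ and $C=m^{-1/2}\sum_iC_i$, so that $\phi_{k+1}=C\phi_k$.

If $s'<s$ and $i_{s'}=i_s=i$, symmetry of $W_i$ gives $\langle v_{s'},W_iv_s\rangle=\langle\zeta_{s'},v_s\rangle$. Together with (11), this shows that

$$W_iv_s=\zeta_s+\sum_{s'<s,\ i_{s'}=i}\langle\zeta_{s'},v_s\rangle v_{s'}=(C_i+C_i^T)v_s+o(1).\tag{12}$$

For the final subspaces we have $C^TC=\frac1m\sum_iP_{\mathcal Q_i}$. Each $\phi_k$ with $k\le L$ lies in every $\mathcal Q_i$, so $C^T\phi_{k+1}=\phi_k$. Also $C^T\phi_0=0$. It follows that $\phi_0,\dots,\phi_{L+1}$ are orthonormal. With $\phi_{-1}=0$, (12) gives

$$W\phi_k=\phi_{k+1}+\phi_{k-1}+o(1)\qquad(0\le k\le L).\tag{13}$$

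*Step 4: progress along the chain is slow.* Put $p_0(s)=1$, and $p_k(s)=\sum_{s'\le s}\langle\omega_{s'},\phi_k\rangle^2$ for $k\ge1$. For $k\ge1$, the vector $\phi_k$ lies in the span of the $\omega_s$. So (11) and Cauchy–Schwarz give

$$\langle v_s,\phi_k\rangle^2\le p_k(s-1),\qquad\langle\hat x,\phi_k\rangle^2\le p_k(t_0)\|\hat x\|^2 .$$

Both bounds are trivial for $k=0$. Since $\langle\omega_s,\phi_k\rangle=m^{-1/2}\langle v_s,\phi_{k-1}\rangle$ for $k\ge1$,

$$p_k(s)\le p_k(s-1)+p_{k-1}(s-1)/m .$$

By induction, $p_k(s)\le\binom skm^{-k}$. For $k\ge\ell$ this gives $p_k(t_0)\le(et/(mk))^k\le2^{-k}$. Let $\Pi$ be the projection onto the span of $\phi_\ell,\dots,\phi_L$. As $\ell\ge16$,

$$\|\Pi\hat x\|\le0.01\|\hat x\| .\tag{14}$$

*Step 5: the minimizer lies far along the chain.* Let $x^\circ=c\varrho\sum_{k=0}^L\varrho^k\phi_k$. Then

$$\|x^\circ\|\le D/2,\qquad\|\Pi x^\circ\|=\tfrac D2\big(\tfrac14-\varrho^{2L+2}\big)^{1/2}\ge0.245D .$$

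By (13),

$$(a-W)x^\circ=c\phi_0+c\varrho\big(\varrho^{L+1}\phi_L-\varrho^L\phi_{L+1}\big)+o(1).$$

Therefore, with probability tending to one,

$$\|x^*-x^\circ\|\le\frac2{a-2}\big(D\varrho^L+o(1)\big)\le0.01D .$$

In that case $\|x^*\|\le0.51D$, so the instance is admissible, and $\|\Pi x^*\|\ge0.235D$. By (14),

$$\|\hat x-x^*\|\ge0.235D-0.01\big(0.51D+\|\hat x-x^*\|\big),$$

so $\|\hat x-x^*\|\ge D/5$. It follows that

$$\theta_1(\hat x)-\theta_1(x^*)\ge\frac{\nu_m\sqrt m}{6n}\cdot\frac{a-2}4\cdot\frac{D^2}{25}\ge\frac{\nu_{\langle5/2\rangle}D^2}{361250\,\sqrt n\,N^2}=:\epsilon_0 .$$

*Step 6: randomized algorithms.* Stop the algorithm with output 0 if it asks for more than $t$ queries, and condition on its random seed. For large $d$, Steps 1–5 show that with probability at least $0.9$ the instance is admissible and the stopped algorithm has error at least $\epsilon_0$.

On each admissible instance, Markov's inequality shows that the forced stop has probability at most $1/2$. So with probability at least $0.4$, the instance is admissible and the original algorithm has error at least $\epsilon_0$. Some admissible instance therefore has expected error at least $0.4\epsilon_0$, which exceeds the claimed bound. ∎

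### • Proof of the Argument

In this proof, put

$$e_k=B(x_2^k-x_2),\qquad\Delta_k=x_2^{k+1}-x_2^k,\qquad d_k=B\Delta_k,\qquad v_k=\lambda^k-\lambda-\alpha\beta e_k,$$

$$\tilde\lambda^k=\lambda^k-\beta(r^{k+1}-d_k),\qquad\hat\lambda^k=\lambda^{k+1/2}-\beta r^{k+1},\qquad P_k=\|x_1^k-x_1\|_S^2+\|x_2^k-x_2\|_T^2 .$$

For $k\ge0$, the multiplier updates give

$$v_{k+1}=v_k-(\alpha+\gamma)\beta r^{k+1},\qquad\hat\lambda^k-\tilde\lambda^k=-\alpha\beta r^{k+1}-(1-\alpha)\beta d_k,$$

$$\hat\lambda^k-\hat\lambda^{k-1}=\beta\big[(1-\gamma)r^k-(1+\alpha)r^{k+1}+\alpha d_k\big].$$

For $k\ge-1$ and $x\in\mathcal X_2$, optimality in line 3 of Algorithm 1 gives

$$\theta_2(x_2^{k+1})-\theta_2(x)\le\langle B^T\hat\lambda^k-T\Delta_k,\ x_2^{k+1}-x\rangle .\tag{15}$$

Define

$$Q_k=\theta_2(x_2^{k+1})-\theta_2(x_2)-\langle\lambda,r^{k+1}\rangle-\langle\nabla\psi_k(x_1^{k+1}),x_1^{k+1}-x_1\rangle .$$

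We have $\nabla\psi_k(x_1^{k+1})=-A^T\tilde\lambda^k+S(x_1^{k+1}-x_1^k)$. Feasibility of $u$ gives $A(x_1^{k+1}-x_1)=r^{k+1}-e_{k+1}$. Using (15) with $x=x_2$,

$$\begin{aligned}Q_k&\le\tfrac12(P_k-P_{k+1})+\langle\hat\lambda^k-\tilde\lambda^k,e_{k+1}\rangle+\langle\tilde\lambda^k-\lambda,r^{k+1}\rangle\\&=\tfrac12(P_k-P_{k+1})+\langle v_k,r^{k+1}\rangle-\beta\|r^{k+1}\|^2+(1-\alpha)\beta\langle d_k,r^{k+1}-e_{k+1}\rangle .\end{aligned}$$

Now substitute the identities

$$2\langle v_k,r^{k+1}\rangle=\frac{\|v_k\|^2-\|v_{k+1}\|^2}{(\alpha+\gamma)\beta}+(\alpha+\gamma)\beta\|r^{k+1}\|^2,\qquad-2\langle d_k,e_{k+1}\rangle=\|e_k\|^2-\|e_{k+1}\|^2-\|d_k\|^2 .$$

With $H_k^\circ$ denoting the sum of the first four terms of $H_k$, we obtain

$$2Q_k\le H_k^\circ-H_{k+1}^\circ-(2-\alpha-\gamma)\beta\|r^{k+1}\|^2+(1-\alpha)\beta\big(2\langle d_k,r^{k+1}\rangle-\|d_k\|^2\big).\tag{16}$$

To bound the last term, add (15) at index $k$ with $x=x_2^k$ to (15) at index $k-1$ with $x=x_2^{k+1}$. This gives

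$$\beta\langle(1-\gamma)r^k-(1+\alpha)r^{k+1}+\alpha d_k,\ d_k\rangle\ge\tfrac12\big(\|\Delta_k\|_T^2-\|\Delta_{k-1}\|_T^2\big).$$

Multiply by $2(1-\alpha)/(1+\alpha)\ge0$ and rearrange. The last term of (16) is then at most

$$\frac\beta{1+\alpha}\Big[2(1-\alpha)(1-\gamma)\langle r^k,d_k\rangle-(1-\alpha)^2\|d_k\|^2\Big]+\frac{1-\alpha}{1+\alpha}\big(\|\Delta_{k-1}\|_T^2-\|\Delta_k\|_T^2\big).$$

The square bracket is at most $(1-\gamma)^2\|r^k\|^2$, which by A3 is at most $(1+\alpha)(2-\alpha-\gamma)\|r^k\|^2$. Hence $2Q_k\le H_k-H_{k+1}$. Summing over $k=0,\dots,K-1$ and using $H_K\ge0$ completes the proof. ∎
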